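# Global Convergence in Training Large-Scale Transformers without Assumptions on the Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing convergence guarantees for gradient flow on deep mean-field Transformers either make assumptions about the limit of training or start from a small loss. This paper proves a guarantee that needs neither. For softmax Transformers with one-hot positional encodings, we first construct a random initialization that depends on the weight decay parameter $\lambda$ but not on the data. From it, gradient flow brings the regularized population risk of every Lipschitz target below $\lambda\log\log(1/\lambda)+O(\lambda)$, at any width and at depth polynomial in $1/\lambda$. We then prove a matching lower bound for networks of every size, valid for almost every Lipschitz target when the inputs are nondegenerate. For these targets, gradient flow stays within $O(\lambda)$ of the global minimum of the regularized objective, and its risk is $O(\lambda)$. Some structure in the initialization is necessary, since every fixed centered initialization fails on a cubic target.

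## 1 Introduction

Deep Transformers are trained by gradient methods on nonconvex objectives, usually with weight decay. Mean-field analysis studies this process by letting the network grow and following the distribution of its parameters. It was developed for shallow networks [2] and extended to residual networks in [3, 4].

Gao et al. [1] brought this approach to Transformers of width $M$ and depth $L$ with weight decay $\lambda$. Their main theorem bounds the risk at all large training times by
$$\epsilon+C\Big(L^{-1}+\sqrt{(\delta+\log(L+1))/M}\Big)+C'\lambda \tag{1.1}$$
with probability $1-3e^{-\delta}$. It assumes that one type of layer is a universal kernel, that the mean-field flow converges, that its support stays in a ball, and that the support of the limit has a separation property. The constant $C$ depends on an unquantified training time, and $C'$ depends on the unknown radius of the ball.

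Later results for deep mean-field Transformers [6, 7] avoid assumptions on the limit, but they are local. For example, [6] requires a finite dataset, a positive tangent kernel and a sufficiently small initial loss. Liu and Herty [7] single out the gap between local and global convergence of deep models as a central open question.

### 1.1 Our contribution

We work with the model and the training algorithm of [1], for softmax attention and a class of activations that includes their concrete example. We prove three results.

1. **Convergence for every Lipschitz target** (Theorem 4.1). For each small $\epsilon$ there is a data-independent initial distribution from which the regularized risk falls below $\epsilon+\lambda(\log\log(1/\epsilon)+C)$ and stays there. This holds for all $\lambda\in[0,1]$, $M\ge1$ and $L\ge\mathrm{poly}(1/\epsilon)$. It uses none of the four hypotheses behind (1.1), and the initial loss need not be small.

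2. **Global optimality** (Corollary 4.1). For nondegenerate inputs and almost every Lipschitz target, the infimum of the regularized objective is $\lambda\log\log(1/\lambda)+O(\lambda)$. Gradient flow attains it up to $O(\lambda)$, and its risk is $O(\lambda)$ with a constant independent of $\lambda$.

3. **Failure of centered initializations** (Proposition 4.2). From any fixed centered distribution, including the uniform distribution on a ball proposed in [1], the risk for a determinant target stays above $1/10$ forever, with probability tending to one as $L\to\infty$.

The new ingredient is that attention can amplify a signal by a factor doubly exponential in the squared parameter norm, and no faster. Our initialization installs such an amplifier by redrawing an arbitrarily small fixed fraction of the heads of a standard initialization. The price of removing the hypotheses of [1] is that we choose the initial distribution, depending on $\epsilon$, and treat concrete encoders.

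**Additional related works.** Appendix B discusses further literature and the origins of the techniques we use.

**Notations.** We write $\|\cdot\|$ for the Euclidean, Frobenius or, for derivatives, operator norm. For a token matrix $Z$, $|Z|$ is the largest Euclidean norm of a column. Standard basis vectors are $e_i$, and $s_+=\max\{s,0\}$. For a parameter array $\Theta=(\beta_{\ell j})$ with $ML$ entries,
$$\|\Theta\|_p^p=\frac1{ML}\sum_{\ell,j}\|\beta_{\ell j}\|^p,\qquad \|\Theta\|_\infty=\max_{\ell,j}\|\beta_{\ell j}\|.$$
Inner products and gradients in $\Theta$ refer to $\|\cdot\|_2$.

## 2 Transformer model

### 2.1 Data setting

We use the in-context format of [1] with one-hot positional encodings. For $N,d\ge1$ and $D=d+N+2$, an input is
$$H=\begin{bmatrix}x_1&\cdots&x_N&x_{N+1}\\ y_1&\cdots&y_N&0\\ e_1&\cdots&e_N&e_{N+1}\end{bmatrix}\in\mathbb R^{D\times(N+1)},\qquad H\sim\mu,$$
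and its label is $y(H)\in\mathbb R$. The free entries $x_i\in\mathbb R^d$ and $y_i\in\mathbb R$ form a vector $X\in\mathbb R^n$, where $n=N(d+1)+d$. We put $\bar X=(X,1)$.

Four vectors of $\mathbb R^D$ have special roles. They are the label direction $e_u=e_{d+1}$, the first and last positional directions $e_c=e_{d+2}$ and $e_o=e_D$, and $e_+=\sum_{i=1}^{N+1}e_{d+1+i}$.

### 2.2 Model

The attention and feed-forward encoders are
$$f(Z,\theta)=VZ\,\mathrm{softmax}(Z^\top WZ),\qquad h(Z,w)=W_2\,\sigma(W_1Z).$$
Here $\theta=(V,W)$, $w=(W_1,W_2)$, the softmax acts on columns, and $W_1$ has a fixed number $D'\ge1$ of rows. Let $\beta=(\theta,w)$ and $g=(f+h)/2$. Starting from $\widehat T_0=H$, the blocks $\ell=0,\dots,L-1$ compute
$$\widehat T_{\ell+1/2}=\widehat T_\ell+\frac1{2ML}\sum_{j=1}^Mf(\widehat T_\ell,\theta_{\ell j}),\qquad
\widehat T_{\ell+1}=\widehat T_{\ell+1/2}+\frac1{2ML}\sum_{j=1}^Mh(\widehat T_{\ell+1/2},w_{\ell j}).$$
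The prediction is $\widehat F_\Theta(H)=\mathrm{Read}[\widehat T_L]$, where $\mathrm{Read}$ returns the entry $(d+1,N+1)$.

### 2.3 Gradient flow

The risk, the penalty and the objective are
$$\widehat R(\Theta)=\tfrac12\mathbb E_\mu\big(\widehat F_\Theta(H)-y(H)\big)^2,\qquad A(\Theta)=\tfrac12\|\Theta\|_2^2,\qquad \widehat Q=\widehat R+\lambda A.$$
Let $t_\ell=\ell/L$. As in [1], we draw the particles $\beta^{(0)}_{\ell j}$ independently from distributions $\rho_0(\cdot|t_\ell)$ and train all parameters by
$$\frac{d}{d\tau}\Theta^{(\tau)}=-\nabla\widehat Q(\Theta^{(\tau)}).$$
Under the assumptions below, $\nabla\widehat Q$ is locally Lipschitz. The objective is nonincreasing and $\|\Theta^{(\tau)}-\Theta^{(0)}\|_2^2\le\tau\widehat Q(\Theta^{(0)})$, so a unique solution exists for all $\tau\ge0$.

## 3 Approximation by the mean-field limit

This section defines the initialization and describes the network in a small neighborhood of it.

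### 3.1 Assumptions

**Assumption 1 (Data regularity).** On $\mathrm{supp}(\mu)$, we have $|H|\le B$ and $|y(H)|\le B$, and $y$ is $K_y$-Lipschitz. Here $B\ge1$.

**Assumption 2 (Activation).** The function $\sigma$ is $C^1$ and $|\sigma(s)|\le|s|$. Moreover, $\sup|\sigma'|$, $\mathrm{Lip}(\sigma')$ and $\sup_s|\sigma(s)-s_+|$ are at most a constant $C_\sigma$.

**Remark.** Assumption 1 is the data assumption of [1]. Assumption 2 covers GELU, SiLU and the Huberized ReLU of [1, Appendix G], which equals $s_+^2/2$ for $s\le1$ and $s-1/2$ for $s\ge1$.

**Choice of $\rho_0$.** Call a distribution $\nu$ of $\beta$ *centered* if it has bounded support and is invariant under changing the signs of $V$ and $W_2$ together. Then $\int g(Z,\beta)\,\nu(d\beta)=0$ for all $Z$. Fix a centered $\nu$ and any $q\in(0,1]$. For an accuracy $\epsilon$, set
$$S=\sqrt{K\log(1/\epsilon)},\qquad \alpha=e^{S^2}=\epsilon^{-K},\qquad r=\alpha^{-7/8},$$
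where $K=K(N,d)$ is specified below. Define
$$\rho_0(\cdot|t)=(1-q\chi(t))\,\nu+q\chi(t)\,\nu_t,\qquad \chi(t)=\min\big\{1,\,12\,\mathrm{dist}(t,\{0,\tfrac13,\tfrac23,1\})\big\}. \tag{3.1}$$
The integral of $\chi$ over each third of $[0,1]$ is $1/4$. The distribution $\nu_t$ has three stages.

*Scanning, $t\in[0,1/3]$.* Lemma C.1 provides a gain $\Gamma\ge1$ and grid vectors $\omega_1,\dots,\omega_J\in\mathbb R^{n+1}$ with $\|\omega_k\|\le J^{-2}$. Split $[1/12,1/4]$ into $J$ equal intervals. On the $k$-th interval, let $\omega(t)$ be $\omega_k$ times a rescaled fixed smooth bump that is supported inside the interval and equals one on its middle third $I_k$. Put $\omega(t)=0$ elsewhere. Both $\dot\omega$ and $\ddot\omega$ are bounded by an absolute constant.

The vectors $\pi_i=\mathrm{softmax}(e_i)$ form a basis of $\mathbb R^{N+1}$. Every entry of $\bar X$ has the form $v^\top He_j$ with $v\in\{e_1,\dots,e_{d+1},e_+\}$. Hence there are fixed linear maps $v_i:\mathbb R^{n+1}\to(e_c-e_o)^\perp$ with
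$$\sum_{i=1}^{N+1}v_i(\omega)^\top H\pi_i=\omega^\top\bar X\quad\text{for all }\omega\text{ and }H. \tag{3.2}$$
Under $\nu_t$, draw $i$ uniformly from $\{1,\dots,N+1\}$ and take
$$V=\tfrac{2(N+1)}q(e_c-e_o)\,v_i(\dot\omega(t))^\top,\qquad W=e_{d+1+i}\,e_+^\top,\qquad W_2=0.$$
Take $W_1=\Gamma e_1e_c^\top$ with probability $\Gamma^{-2}$, and $W_1=0$ otherwise.

*Growth, $t\in(1/3,2/3]$.* Take $V=W=0$ and $W_1=W_2^\top=a\,e_1e_c^\top$. The number $a\ge2C_\sigma$ is chosen so that the solution of
$$\dot c=\tfrac12q\chi(t)\,a\,\sigma(ac),\qquad c(1/3)=1, \tag{3.3}$$
satisfies $c(2/3)=S$. It exists by Lemma C.2.

*Amplification, $t\in(2/3,1]$.* Draw a uniform sign $\varsigma$ and take
$$V=\tfrac{16}q\,\varsigma\,e_ue_c^\top,\qquad W=e_c\big(2\varsigma e_u+\tfrac{\log N}Se_o\big)^\top,\qquad W_1=W_2^\top=0.$$

The distribution $\rho_0$ does not depend on $\mu$ or $y$. At every depth it is within total variation distance $q$ of $\nu$. Like the initializations in [1], it has bounded support and is Lipschitz in $t$ for the bounded Lipschitz norm. For the Huberized ReLU we have $\Gamma=1$, and the support has radius $O(\sqrt{\log\log(1/\epsilon)})$.

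**Constants.** The letter $C$ denotes constants depending on $N,d,D',B,K_y,\sigma,\nu,q$. The symbol $\Pi$ denotes a bound $\epsilon^{-k}$ whose exponent may change from line to line but depends only on $N$ and $d$, and not on $K$.

We always take $\epsilon$ below a threshold depending on $K$ and the fixed constants. Thus $C$, $S^C$ and $e^{CS}$ are at most $1/\epsilon$ and can be absorbed into $\Pi$. Only finitely many bounds $\Pi$ occur. We fix $K$ so large that all of them are at most $\alpha^{1/16}$.

### 3.2 Continuous Transformer

Let
$$\bar g(Z,t)=\int g(Z,\beta)\,\rho_0(d\beta|t),\qquad G_\ell(Z)=\frac1M\sum_jg(Z,\beta_{\ell j}),$$
and let $G^0_\ell$ denote $G_\ell$ at $\Theta^{(0)}$. For $\Theta$ in
$$\mathcal N=\{\Theta:\|\Theta-\Theta^{(0)}\|_\infty\le r\},$$
define
$$\dot T=\bar g(T,t)+G_\ell(T)-G^0_\ell(T)\quad\text{on }[t_\ell,t_{\ell+1}),\qquad T(0)=H, \tag{3.4}$$
and $F_\Theta(H)=\mathrm{Read}[T(1)]$. This equation averages the initialization and retains the changes made by training. After one fixed scalar transformation, its output is almost linear in $\Theta$.

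**Proposition 3.1 (Linearization).** *Under Assumptions 1 and 2, for each $H\in\mathrm{supp}(\mu)$ there is a linear functional $\Lambda_H$, given by (D.4), such that for all $\Theta\in\mathcal N$ and all directions $\Delta$:*

*i. The solution of (3.4) satisfies $|T(t)|\le4S$ and $|D_\Theta T(t)[\Delta]|\le\Pi\alpha\|\Delta\|_1$ on $[0,1]$.*

*ii. We have $F_{\Theta^{(0)}}(H)=0$ and*
$$\big|D_\Theta\sinh(SF_\Theta(H))[\Delta]-\Lambda_H(\Delta)\big|\le\Pi\alpha^{3/8}\|\Delta\|_1 .$$

### 3.3 Approximation of large-scale Transformer

**Theorem 3.1 (Discretization).** *Under Assumptions 1 and 2, there is a constant $C_1$ with the following property. For $M\ge1$ and $L\ge\epsilon^{-C_1}$, on the event of Lemma C.3, which has probability at least $1-e^{-\sqrt L}$,*
$$|\widehat F_\Theta(H)-F_\Theta(H)|\le\alpha^{-1},\qquad |D_\Theta\widehat F_\Theta(H)[\Delta]-D_\Theta F_\Theta(H)[\Delta]|\le\|\Delta\|_1$$
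*for all $\Theta\in\mathcal N$, all $H\in\mathrm{supp}(\mu)$ and all $\Delta$.*

The estimate is uniform over a parameter neighborhood. It therefore involves no constant that grows with the training time.

## 4 Global convergence of gradient flow

### 4.1 An additional assumption

Our upper bound needs only Assumptions 1 and 2. To show that it is optimal, we must exclude targets, such as $y=0$, that small networks represent exactly.

**Assumption 3 (Rough target).** There are $C_*\ge0$ and $\epsilon_*>0$ such that, for all $0<\epsilon\le\epsilon_*$ and all networks of any width and depth,
$$\widehat R(\Theta)<\epsilon\quad\Longrightarrow\quad A(\Theta)\ge\log\log(1/\epsilon)-C_* .$$

This property is typical. Call $\mu$ *nondegenerate* if some five entries $X'$ of $X$ have a joint law that dominates a positive multiple of Lebesgue measure on a cube. Let $\mathcal D_k$ be the $2^{5k}$ open dyadic subcubes of generation $k$. With independent uniform signs $\varsigma_P$, define the random $2$-Lipschitz function
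$$\zeta(H)=\sum_{k\ge1}k^{-2}\sum_{P\in\mathcal D_k}\varsigma_P\,\mathrm{dist}(X',\mathbb R^5\setminus P).$$

**Proposition 4.1 (Almost every target is rough).** *Suppose that Assumption 2 holds and that $\mu$ is nondegenerate with bounded support. For every Lipschitz $y_0$ and every $\eta\ne0$, the target $y_0+\eta\zeta$ satisfies Assumption 3 almost surely.*

This is the meaning of "almost every" throughout the paper. It is the notion of prevalence of Hunt, Sauer and Yorke [21].

### 4.2 Global convergence result

**Theorem 4.1 (Global convergence).** *Under Assumptions 1 and 2, there are constants $\epsilon_0,C_1,C_2>0$ such that the following holds. Let $0<\epsilon\le\epsilon_0$, $M\ge1$ and $L\ge\epsilon^{-C_1}$, and initialize by (3.1). With probability at least $1-e^{-\sqrt L}$,*
$$\sup_{\tau\ge1}\widehat R(\Theta^{(\tau)})\le\sup_{\tau\ge1}\widehat Q(\Theta^{(\tau)})\le\epsilon+\lambda\big(\log\log(1/\epsilon)+C_2\big).$$
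*One event works for all $\lambda\in[0,1]$ and all $(\mu,y)$ that satisfy Assumption 1 with the given $B$ and $K_y$.*

The initial prediction is at most $\alpha^{-1}$ in absolute value, so training starts from risk close to $\mathbb E[y^2]/2$. Taking $\epsilon=L^{-1/C_1}$ gives an initialization independent of $\lambda$ and the bound $L^{-1/C_1}+\lambda(\log\log L+C)$.

Taking $\epsilon=\lambda$ gives optimality. Let $Q^*_\lambda$ be the infimum of $\widehat Q$ over all widths, depths and parameters.

**Corollary 4.1 (Global optimality up to $O(\lambda)$).** *Suppose that Assumptions 1–3 hold, and put $C_3=C_2+C_*+2$. For all sufficiently small $\lambda>0$,*
$$|Q^*_\lambda-\lambda\log\log(1/\lambda)|\le C_3\lambda .$$
*If $\epsilon=\lambda$, $M\ge1$ and $L\ge\lambda^{-C_1}$, then with probability at least $1-e^{-\sqrt L}$,*
$$\sup_{\tau\ge1}\widehat Q(\Theta^{(\tau)})\le Q^*_\lambda+C_3\lambda,\qquad \sup_{\tau\ge1}\widehat R(\Theta^{(\tau)})\le C_3\lambda .$$

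In particular, the ratio of the trained objective to its global infimum tends to one as $\lambda\to0$. The next result shows that one cannot take $q=0$ in (3.1).

**Proposition 4.2 (Centered initializations fail).** *Let $d=3$ and $N\ge3$. Let the $x_i$ be independent and uniform on the unit sphere, let $y_i=0$, and let $y(H)=\det(x_1,x_2,x_3)$. Under Assumption 2, fix $\lambda>0$ and a centered $\nu$, and take $\rho_0(\cdot|t)=\nu$. Then, uniformly in $M$,*
$$\mathbb P\Big(\inf_{\tau\ge0}\widehat R(\Theta^{(\tau)})\ge\tfrac1{10}\Big)\to1\qquad\text{as }L\to\infty .$$

**Remark.** These results cannot be obtained by verifying the hypotheses of [1, Theorem 4.1], for two reasons.

First, identity (E.3) below shows that neither $f$ nor $h$ is a universal kernel, even on inputs with positional encodings.

Second, the separation hypothesis is incompatible with stationarity when $\lambda>0$. A differentiable encoder that is $1$-homogeneous in a parameter block is linear in that block. The first variation of the regularized objective is then a strictly convex quadratic in the block, with one critical point for each value of the other parameters. Its gradient vanishes on the support of a stationary distribution. Separation, however, requires at least two support points that differ only in that block.

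## 5 Proof ideas of main theorems

**Idea for Theorem 4.1.** The scanning stage presents projections of the whole input, one after another, to the feed-forward layers of the last token. The growth stage enlarges one coordinate of the first token to $S$, which adds $\log S^2+O(1)$ to $A$. Attention heads of bounded norm then make the read-out coordinate $u$ obey $\dot u=4\chi S\tanh(Su)$. This multiplies $\sinh(Su)$ by $e^{S^2}=\alpha$.

A gain of $\alpha$ therefore costs only $\log\log\alpha+O(1)$. A parameter change of size $\Pi/\alpha$ in the scanning stage now fits any Lipschitz target. Gradient flow approaches this comparison point until the risk is at most $\epsilon$, and monotonicity of $\widehat Q$ controls all later times.

**Idea for Corollary 4.1.** In any network, the squared token norm after spending penalty $s$ is $O(e^s)$. The Lipschitz constant of attention is quadratic in the token norm. Errors are therefore amplified by at most $\exp(C\int_0^{1+A}e^s\,ds)$. This gives a covering bound that is uniform in width and depth, and it shows that almost every target requires $A\ge\log\log(1/\epsilon)-O(1)$. The two bounds on $A$ differ by a constant, which leaves only $O(\lambda)$ of the objective for the risk.

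## 6 Conclusion

From a data-independent initialization, gradient flow trains deep Transformers of any width on every Lipschitz target. For nondegenerate inputs and almost every such target, it reaches the global minimum of the weight-decayed objective up to $O(\lambda)$.

The result has limitations. The initialization is designed and depends on the accuracy. The exponent $C_1$ depends on the fixed constants, including the input dimension and $q$. The fitting phase takes place near initialization and is stiff, so the training time is not an iteration count. Whether one non-centered initialization serves all accuracies remains open.

## A Overview of Appendix

Appendix B covers related work, and Appendix C collects elementary estimates and four lemmas. Appendices D and E prove the results of Sections 3 and 4. Appendix F proves the lemmas. No proof relies on a result of [1].

## B Additional related work

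**Convergence of deep models.** The closest works are [1, 6, 7]. The conditional theorem of [1] builds on [3, 4], and the local theorem of [6] extends the ResNet result [5]. Unlike our theorem, [6] gives linear convergence and allows infinitely many tokens. Isobe [8] proves convergence of a regularized continuous-depth model to a critical point, which need not be a minimizer. Other guarantees concern shallow models [9, 11, 12] or Langevin training of feed-forward networks of fixed depth [10].

**Training near initialization.** Chizat, Oyallon and Bach [14] showed that a large output scale linearizes training. Here the scale is produced by trainable, penalized weights, and we determine its cost. Tracking the distance to a comparison point is standard; see [15], and [16] for monotone link functions. The observation that averaging over depth can replace large width is due to Chizat [13], and it underlies Theorem 3.1.

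**Approximation and complexity.** The growth of the Lipschitz constant of attention with the token norm is studied in [17, 18]. We use the Fourier representation and Maurey's sampling argument as in Barron [19], and signed bumps as in [20]. For feed-forward networks, [22] gives approximation bounds that are polynomial in a product of layer norms.

## C Proof setup

### C.1 Additional technical notations

The softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. Hence, on $\{|Z|\le s\}$,
$$\begin{aligned}
|f(Z,\theta)|&\le\|V\||Z|,&\mathrm{Lip}\,f(\cdot,\theta)&\le\|V\|(1+4\|W\|s^2),\\
|h(Z,w)|&\le\|W_1\|\|W_2\||Z|,&\mathrm{Lip}\,h(\cdot,w)&\le C_\sigma\|W_1\|\|W_2\|.
\end{aligned}\tag{C.1}$$

Let $\mathcal B=\{|Z|\le5S\}$. By Lemmas C.1 and C.2, $\|\Theta\|_\infty\le\Pi$ on $\mathcal N$. The encoders, their first derivatives in $(Z,\beta)$, and the local Lipschitz constants of those derivatives grow polynomially in $(Z,\beta)$. They are therefore at most $\Pi$ on the region we use. Also, $\bar g$ and $D_Z\bar g$ are $\Pi$-Lipschitz on $\mathcal B\times[0,1]$.

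For $\Theta\in\mathcal N$, put $P_\ell=G_\ell-G_\ell^0$. On $\mathcal B$,
$$|P_\ell|+\|DP_\ell\|\le\Pi r,\qquad \|DG_\ell\|\le CS^2. \tag{C.2}$$
The second bound follows from (C.1), since every particle has $\|\theta\|\le C$ and $\|W_1\|\|W_2\|\le C\log S$. For a scanning particle, this product is at most $(\Gamma+r)r\le1$.

Given a direction $\Delta$, a prime denotes the derivative in $\Theta$ along $\Delta$. In particular, $G'_\ell(Z)$ is this derivative at fixed $Z$. On $[t_\ell,t_{\ell+1})$, set $\delta(t)=M^{-1}\sum_j\|\Delta_{\ell j}\|$. Then $\int_0^1\delta=\|\Delta\|_1$ and $|G'_\ell|\le\Pi\delta$ on $\mathcal B$. Finally, let
$$\kappa(t)=4S^2\chi(t)\mathbf 1\{t\ge2/3\},\qquad \alpha_t=\exp\int_0^t\kappa ,$$
so that $\alpha_t=1$ for $t\le2/3$ and $\alpha_1=\alpha$.

### C.2 Useful technical lemmas

**Lemma C.1 (A fixed dictionary).** *There are an integer $J\in[1/\epsilon,\Pi]$, a number $\Gamma\in[1,\Pi]$ and vectors $\omega_1,\dots,\omega_J$ with $\|\omega_k\|\le J^{-2}$, depending only on $n,\sigma,\epsilon$, with the following property. For every $\epsilon^{-1}$-Lipschitz $\phi:\mathbb R^n\to\mathbb R$ supported in $\{\|X\|\le1/\epsilon\}$, there are coefficients $|b_k|\le\Pi$ such that*
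$$\sup_{\|X\|\le1/\epsilon}\Big|\phi(X)-\sum_kb_k\,\sigma(\Gamma\omega_k^\top\bar X)\Big|\le\epsilon^3 .$$
*For the Huberized ReLU, one can take $\Gamma=1$.*

Write $U$ for the label row of a state $T$, $Y$ for its remaining rows, and $u=U_{N+1}=\mathrm{Read}[T]$. Let $T^0$, with rows $Y^0$ and $U^0$, solve (3.4) at $\Theta^{(0)}$.

**Lemma C.2 (Mean-field initialization).** *The number $a$ in (3.3) exists and satisfies $qa^2/4\le2\log(2S)$. Moreover:*

*i. On $[0,1/3]$, $T^0(t)=H+(\omega(t)^\top\bar X)(e_c-e_o)\mathbf 1^\top$. On $[1/3,2/3]$, only the $e_c$ coordinate of the first token changes, and it increases from $1$ to $S$.*

*ii. On $[2/3,1]$, only the label row of $\bar g(T,t)$ is nonzero. Its $i$-th entry depends only on $(Y,U_i,t)$. If the entries of $e_c^\top T$ lie in an interval of length $s$, this entry is bounded in absolute value by $4s$, and its derivative in $U_i$ lies in $[0,4\chi(t)s^2]$.*

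*iii. For all $t$, $\mathrm{Read}[\bar g(T,t)]=\Phi(Y,u,t)$ for a function satisfying*
$$\Phi(Y,0,t)=0,\qquad \Phi(Y^0(t),u,t)=S^{-1}\kappa(t)\tanh(Su).$$

Let $\xi_\ell=G_\ell^0-\bar g(\cdot,t_\ell)$. Let $\mathcal I_k$ be the set of indices $(\ell,j)$ such that $[t_\ell,t_{\ell+1}]\subset I_k$ and the initial particle has $W_1=\Gamma e_1e_c^\top$.

**Lemma C.3 (Concentration).** *If $L\ge\alpha$, then with probability at least $1-e^{-\sqrt L}$:*

*i. For all $k\le L$ and $Z\in\mathcal B$, both $L^{-1}\sum_{\ell<k}\xi_\ell(Z)$ and $L^{-1}\sum_{\ell<k}D\xi_\ell(Z)$ have norm at most $\Pi L^{-1/4}$.*

*ii. $|\mathcal I_k|\ge ML/\Pi$ for all $k\le J$.*

*iii. $A(\Theta^{(0)})\le\log\log(1/\epsilon)+C$.*

**Lemma C.4 (Covering at every width and depth).** *There is a constant $C$ such that the following holds for every $\bar A\ge0$ and every integer $m\ge\exp(Ce^{\bar A})$. The class*
$$\{\widehat F_\Theta:\ M,L\ge1,\ A(\Theta)\le\bar A\}$$
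*can be covered, in the supremum norm on $\{|H|\le B\}$, by at most $\exp(Cm^4\log m)$ balls of radius $\exp(Ce^{\bar A})/m$.*

## D Proofs of main results in Section 3

Throughout this appendix, we normalize $\|\Delta\|_1=1$.

### D.1 Proof of Proposition 3.1

**Step I: Bound the states.** On $[0,1/3]$, the field $\bar g(\cdot,t)$ is $C$-Lipschitz within distance one of $T^0(t)$. On $[1/3,2/3]$, its Lipschitz constant is at most $Ca^2\le C\log S$. By (C.2) and Grönwall's inequality,
$$|T(t)-T^0(t)|\le\Pi r,\qquad |T'(t)|\le\Pi\qquad(t\le2/3).$$

For $t\ge2/3$, only $P_\ell$ moves $Y$. As long as $T\in\mathcal B$, we thus have
$$|Y(t)-Y^0(t)|\le\Pi r. \tag{D.1}$$
The entries of $e_c^\top T$ then lie in an interval of length $S+\Pi r$, and Lemma C.2(ii) gives $|\dot U_i|\le4S+1$. Consequently $|T|\le 7S/3+C\le4S$. The solution never leaves $\mathcal B$, and (D.1) holds on $[0,1]$.

**Step II: Bound the derivatives.** On $[2/3,1]$, Lemma C.2(ii) and (C.2) give, almost everywhere and for one fixed bound $\Pi_0$ of type $\Pi$,
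$$\begin{aligned}
\tfrac d{dt}|Y'|&\le\Pi_0r(|Y'|+|U'|)+\Pi_0\delta,\\
\tfrac d{dt}|U'|&\le(\kappa+\Pi_0r)|U'|+\Pi_0|Y'|+\Pi_0\delta .
\end{aligned}$$
Since $\Pi_0^2r\le1$, the quantity $z=|U'|+\Pi_0|Y'|$ satisfies $\dot z\le(\kappa+2)z+2\Pi_0^2\delta$. Together with Step I, this yields $|T'(t)|\le\Pi\alpha_t$ on $[0,1]$, which proves (i).

Inserting this bound into the first differential inequality controls $Y'$. Integrating it along the segment from $\Theta^{(0)}$ to $\Theta$ controls $T-T^0$. Since $r\alpha=\alpha^{1/8}$, we obtain
$$|T'(t)|\le\Pi\alpha_t,\qquad |Y'(t)|\le\Pi\alpha^{1/8},\qquad |T(t)-T^0(t)|\le\Pi r\alpha_t . \tag{D.2}$$

**Step III: Linearize the amplifier.** Put $\psi=\sinh(Su)$ and
$$E=\Phi(Y,u,t)-\Phi(Y^0,u,t)+\mathrm{Read}[P_\ell(T)].$$
By Lemma C.2(iii),
$$\dot\psi=\kappa\psi+S\sqrt{1+\psi^2}\,E,\qquad\psi(0)=0. \tag{D.3}$$
At $\Theta^{(0)}$ we have $E=0$, so $F_{\Theta^{(0)}}=0$. In general, (D.1) and (C.2) give $|E|\le\Pi r$. Hence $|\dot\psi|\le(\kappa+1)|\psi|+\Pi r$, and
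$$|u|\le|\psi|\le\Pi r\alpha_t,\qquad \sqrt{1+\psi^2}\le\Pi\alpha^{1/8},\qquad |\psi'|\le\Pi\alpha^{1/8}\alpha_t .$$

On $[t_\ell,t_{\ell+1})$, let $E_0(t)=M^{-1}\sum_j\mathrm{Read}\big[D_\beta g(T^0(t),\beta^{(0)}_{\ell j})\Delta_{\ell j}\big]$, so that $|E_0|\le\Pi\delta$. Define
$$\Lambda_H(\Delta)=S\int_0^1\frac{\alpha}{\alpha_t}E_0(t)\,dt. \tag{D.4}$$
Differentiating $E$ gives
$$E'=D_Y\Phi(Y,u,t)Y'+\big(\partial_u\Phi(Y,u,t)-\partial_u\Phi(Y^0,u,t)\big)u'+\mathrm{Read}[DP_\ell(T)T']+\mathrm{Read}[G'_\ell(T)].$$

Because $\Phi(\cdot,0,t)=0$, we have $\|D_Y\Phi\|\le\Pi|u|$. By (D.1) and (D.2), the first term is at most $\Pi r\alpha_t\alpha^{1/8}$, and the next two are at most $\Pi r\alpha_t$. The last differs from $E_0$ by at most $\Pi(|T-T^0|+r)\delta$. Therefore
$$|E'-E_0|\le\Pi r\alpha_t\alpha^{1/8}(1+\delta).$$

Differentiating (D.3) gives
$$\dot\psi'-\kappa\psi'-SE_0=S\Big[\frac{\psi\psi'E}{\sqrt{1+\psi^2}}+\sqrt{1+\psi^2}\,(E'-E_0)+\big(\sqrt{1+\psi^2}-1\big)E_0\Big].$$
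The right side is at most $\Pi r\alpha_t\alpha^{1/4}(1+\delta)$ in absolute value. Multiplying by $\alpha/\alpha_t$ and integrating yields
$$|\psi'(1)-\Lambda_H(\Delta)|\le\Pi r\alpha^{5/4}=\Pi\alpha^{3/8}.\qquad\square$$

### D.2 Proof of Theorem 3.1

**Step I: Control the sampling error along a path.** Let $T_\ell=T(t_\ell)$. The path $T$ is $\Pi$-Lipschitz. Split $\{0,\dots,k-1\}$ into at most $2L^{1/8}$ runs of at most $L^{7/8}$ consecutive indices, and freeze $T_\ell$ at the start of each run. Freezing costs $\Pi L^{-1/8}$ in total. By Lemma C.3(i), each frozen run contributes at most $\Pi L^{-1/4}$. Hence, for all $k$,
$$\Big|\frac1L\sum_{\ell<k}\xi_\ell(T_\ell)\Big|+\Big\|\frac1L\sum_{\ell<k}D\xi_\ell(T_\ell)\Big\|\le\Pi L^{-1/8}. \tag{D.5}$$

**Step II: Compare the states.** The field in (3.4) equals $G_\ell-\xi_\ell+O(\Pi/L)$. By (D.5),
$$T_k=H+\frac1L\sum_{\ell<k}G_\ell(T_\ell)+O(\Pi L^{-1/8}).$$
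As long as $|\widehat T_\ell-T_\ell|\le1$, both $\widehat T_\ell$ and $\widehat T_{\ell+1/2}$ lie in $\mathcal B$, and
$$\widehat T_{\ell+1}=\widehat T_\ell+L^{-1}G_\ell(\widehat T_\ell)+O(\Pi L^{-2}).$$
By (C.2) and the discrete Grönwall inequality,
$$|\widehat T_k-T_k|\le\Pi e^{CS^2}L^{-1/8}\le\alpha^CL^{-1/8}. \tag{D.6}$$
For $C_1$ large, the right side is below one, so (D.6) holds for all $k$ by induction.

**Step III: Compare the derivatives.** By Proposition 3.1(i) and the derivative of (3.4) in $\Theta$, the path $T'$ has supremum and total variation at most $\Pi\alpha$. Replacing $(T,T',t)$ by its left endpoint value on each interval therefore changes the integrated equation by $O(\Pi\alpha/L)$. Summation by parts and (D.5) bound $L^{-1}\sum_{\ell<k}D\xi_\ell(T_\ell)T'_\ell$ by $\Pi\alpha L^{-1/8}$. Thus
$$T'_k=\frac1L\sum_{\ell<k}\big[DG_\ell(T_\ell)T'_\ell+G'_\ell(T_\ell)\big]+O(\Pi\alpha L^{-1/8}).$$

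Differentiating the two discrete half-steps gives
$$\widehat T'_{\ell+1}=\widehat T'_\ell+\frac1L\big[DG_\ell(\widehat T_\ell)\widehat T'_\ell+G'_\ell(\widehat T_\ell)\big]+O\big(\Pi L^{-2}(|\widehat T'_\ell|+\delta(t_\ell))\big).$$
In particular $|\widehat T'_\ell|\le\alpha^C$. By (D.6), replacing $\widehat T_\ell$ with $T_\ell$ in this recursion costs $\alpha^CL^{-1/8}$ in total. Another use of Grönwall's inequality gives $|\widehat T'_L-T'_L|\le\alpha^CL^{-1/8}$.

Since $\alpha=\epsilon^{-K}$, both claims follow for $C_1$ large enough. $\square$

## E Proofs of main results in Section 4

### E.1 Proof of Theorem 4.1

We work on the event of Lemma C.3, which does not involve $\mu$, $y$ or $\lambda$.

**Step I: Construct a comparison point.** View $\sinh(Sy)$ as a function of $X$. Extend it to $\mathbb R^n$ without increasing its supremum or Lipschitz constant, and multiply by a fixed Lipschitz cutoff equal to one on the data. The result is $CSe^{BS}$-Lipschitz with support in a ball of radius $C$. Lemma C.1 therefore applies and gives coefficients $b_k$.

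For $(\ell,j)\in\mathcal I_k$, let $\Delta^*_{\ell j}$ change only $W_2$, by
$$\frac{2ML\,b_k}{S\alpha|\mathcal I_k|}\,e_ue_1^\top .$$
Set all other entries of $\Delta^*$ to zero. Then $\|\Delta^*\|_\infty\le\Pi/\alpha$, so $\Theta^*=\Theta^{(0)}+\Delta^*$ lies in $\mathcal N$.

On $I_k$, we have $\alpha_t=1$, and the $e_c$ coordinate of the last token of $T^0$ equals $\omega_k^\top\bar X$. By (D.4),
$$\Lambda_H(\Delta^*)=\sum_kb_k\,\sigma(\Gamma\omega_k^\top\bar X),\qquad |\Lambda_H(\Delta^*)-\sinh(Sy(H))|\le\epsilon^3. \tag{E.1}$$

**Step II: Show that the gradient points toward it.** Let $\Theta\in\mathcal N$ and abbreviate $F=F_\Theta(H)$. Integrating Proposition 3.1(ii) along a segment gives
$$\sinh(SF)=\Lambda_H(\Theta-\Theta^{(0)})+O(\Pi\alpha^{-1/2}).$$
Apply Proposition 3.1(ii) again with $\Delta=\Theta-\Theta^*$, for which $\|\Delta\|_1\le2r$, and use (E.1). This gives
$$\Big|D_\Theta F[\Theta-\Theta^*]-\frac{\sinh(SF)-\sinh(Sy)}{S\cosh(SF)}\Big|\le2\epsilon^3 .$$

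For real $s,s'$, integrating $\cosh z\ge e^{-|z-s|}\cosh s$ between them yields
$$(s-s')\,\frac{\sinh s-\sinh s'}{\cosh s}\ge|s-s'|\big(1-e^{-|s-s'|}\big)\ge\frac{(s-s')^2}{1+|s-s'|}.$$
Since $|F-y|\le5S$, it follows that
$$(F-y)\,D_\Theta F[\Theta-\Theta^*]\ge\frac{(F-y)^2}{6S^2}-10S\epsilon^3 .$$

By Theorem 3.1 and Proposition 3.1(i), replacing $F$ by $\widehat F$ changes each side by at most $\Pi r$. Also $\lambda|\langle\Theta,\Theta-\Theta^*\rangle|\le\Pi r$. Taking expectations, we obtain
$$\langle\nabla\widehat Q(\Theta),\Theta-\Theta^*\rangle\ge\frac{\widehat R(\Theta)}{3S^2}-11S\epsilon^3\ge\epsilon^2\qquad\text{if }\Theta\in\mathcal N,\ \widehat R(\Theta)\ge\epsilon. \tag{E.2}$$

**Step III: Reach small risk before leaving $\mathcal N$.** Let $\tau_*$ be the first time at which $\widehat R\le\epsilon$ or $\|\Theta^{(\tau)}-\Theta^{(0)}\|_\infty=r$. By (E.2), $\frac12\|\Theta^{(\tau)}-\Theta^*\|_2^2$ decreases at rate at least $\epsilon^2$ before $\tau_*$. Hence
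$$\tau_*\le\frac{\|\Delta^*\|_2^2}{2\epsilon^2}\le\Pi\alpha^{-2}\le1 .$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are dual. Proposition 3.1(i) and Theorem 3.1 therefore give $\|\nabla\widehat Q\|_\infty\le\Pi\alpha$ on $\mathcal N$. Consequently
$$\|\Theta^{(\tau_*)}-\Theta^{(0)}\|_\infty\le\Pi\alpha^{-1}<r,$$
which forces $\widehat R(\Theta^{(\tau_*)})\le\epsilon$.

**Step IV: Control all later times.** On $\mathcal N$ we have $A(\Theta)\le A(\Theta^{(0)})+1$. For $\tau\ge\tau_*$, monotonicity and Lemma C.3(iii) give
$$\widehat Q(\Theta^{(\tau)})\le\widehat Q(\Theta^{(\tau_*)})\le\epsilon+\lambda\big(\log\log(1/\epsilon)+C_2\big).\qquad\square$$

### E.2 Proof of Corollary 4.1

Write $\Upsilon=\log\log(1/\lambda)$. Take $\lambda\le\epsilon_0$ so small that $\Upsilon>0$ and $\lambda(\Upsilon+C_2+1)<\sqrt\lambda\le\epsilon_*$. By Assumption 3, every network with $\widehat R<\sqrt\lambda$ has $A\ge\Upsilon-C_*-1$. Every other network has $\widehat Q\ge\sqrt\lambda>\lambda\Upsilon$. Together with Theorem 4.1, this gives, for $\tau\ge1$,
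$$\lambda(\Upsilon-C_*-1)\le Q^*_\lambda\le\widehat Q(\Theta^{(\tau)})\le\lambda(\Upsilon+C_2+1).$$
The two claims about $Q^*_\lambda$ follow.

The same display shows that $\widehat R(\Theta^{(\tau)})<\sqrt\lambda$, so $A(\Theta^{(\tau)})\ge\Upsilon-C_*-1$. Therefore $\widehat R=\widehat Q-\lambda A\le C_3\lambda$ for all $\tau\ge1$. $\square$

### E.3 Proof of Proposition 4.1

Let $y=y_0+\eta\zeta$. Fix $\phi\in L^2(\mu)$ and a generation $k$, and condition on the signs of all other generations. For $P\in\mathcal D_k$, on the set $\{X'\in P\}$, the difference $y-\phi$ is a fixed function plus $\varsigma_P\,\eta k^{-2}\mathrm{dist}(X',\mathbb R^5\setminus P)$.

By the parallelogram identity and nondegeneracy, at least one value of $\varsigma_P$ gives
$$\int_{\{X'\in P\}}(y-\phi)^2\,d\mu\ge4c_0^2k^{-4}2^{-7k},$$
where $c_0>0$ depends only on $\mu$ and $\eta$. By Hoeffding's inequality, at least a quarter of the cubes receive such a sign, except with probability $\exp(-2^{5k}/8)$. Thus
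$$\mathbb P\big(\|y-\phi\|_{L^2(\mu)}<c_0k^{-2}2^{-k}\big)\le\exp(-2^{5k}/8).$$

With $C$ from Lemma C.4, define $\bar A_k$ by $\exp(Ce^{\bar A_k})=2^{k/20}$. Then $\bar A_k=\log k-C'$ for a constant $C'$. For large $k$, apply that lemma with $m=\lceil2^{11k/10}\rceil$. The cover has radius at most $2^{-21k/20}$ and log-cardinality $O(k2^{22k/5})=o(2^{5k})$.

Take a union bound over its centers and apply the Borel–Cantelli lemma. Almost surely, for all large $k$, every network with $A(\Theta)\le\bar A_k$ satisfies
$$\widehat R(\Theta)\ge\tfrac12\big(c_0k^{-2}2^{-k}-2^{-21k/20}\big)^2\ge8^{-k}.$$
For small $\epsilon$, choose $k=\lfloor\log_8(1/\epsilon)\rfloor$. Then $\widehat R(\Theta)<\epsilon$ implies $A(\Theta)>\bar A_k\ge\log\log(1/\epsilon)-C_*$. $\square$

### E.4 Proof of Proposition 4.2

**Step I: Show that the target is orthogonal to every unit.** We have $\mathbb E[y^2]/2=1/9$, and $y$ is orthogonal to all affine functions of $H$.

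Given $x_{N+1}$, the value $\mathrm{Read}[f(H,\theta)]$ depends on $x_1,\dots,x_N$ only through their inner products with two fixed vectors of $\mathbb R^3$. Reflect $x_1,\dots,x_N$ in a plane containing both vectors. This preserves their law and both $\mathrm{Read}[f]$ and $\mathrm{Read}[h]$, while it changes the sign of $y$. Hence
$$\mathbb E\big[y\,\mathrm{Read}[f(H,\theta)]\big]=\mathbb E\big[y\,\mathrm{Read}[h(H,w)]\big]=0\quad\text{for all }\theta,w. \tag{E.3}$$

**Step II: Follow the flow for a finite time.** On bounded sets for $\|\cdot\|_\infty$, the states and the Jacobians between layers are bounded and Lipschitz in $(\Theta,H)$, uniformly in $M$ and $L$. This follows from the discrete Grönwall inequality. In particular, $\nabla\widehat R$ is Lipschitz for $\|\cdot\|_\infty$ on these sets.

Fix $s\in[0,1]$ and $H$, and consider the parameters $s\Theta^{(0)}$. Each block is centered and independent of the earlier blocks. Therefore $\widehat T_\ell$ and $\partial\widehat T_\ell/\partial H$ are martingales in $\ell$ with increments $O(1/L)$, up to a total error $O(1/L)$. By Doob's inequality, they converge in probability to $H$ and the identity, uniformly in $\ell$. The Lipschitz bounds make this convergence uniform in $(s,H)$.

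It follows that $\widehat F\to0$ and that the Jacobian from any layer to the last tends to the identity. The $(\ell,j)$ component of $\nabla\widehat R(s\Theta^{(0)})$ is thus
$$-\nabla_\beta\mathbb E\big[y\,\mathrm{Read}[g(H,\beta)]\big]\Big|_{\beta=s\beta^{(0)}_{\ell j}}+o(1)=o(1),$$
uniformly in $s,\ell,j$, by (E.3). For each fixed $\tau_1$, Grönwall's inequality now gives
$$\sup_{\tau\le\tau_1}\Big(\|\Theta^{(\tau)}-e^{-\lambda\tau}\Theta^{(0)}\|_\infty+\big|\widehat R(\Theta^{(\tau)})-\tfrac19\big|\Big)\to0\quad\text{in probability}. \tag{E.4}$$

**Step III: Find a barrier around the origin.** Suppose $A=A(\Theta)\le1$. By (C.1), all states lie in a fixed ball. Write the $2L$ sublayers as
$$Z_{k+1}=Z_k+\mathsf L_kZ_k+\mathsf N_k(Z_k).$$
For attention sublayers, the linear map $\mathsf L_k$ is the increment obtained by setting every $W$ to zero. For feed-forward sublayers, $\mathsf L_k=0$.

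On the fixed ball, $f(\cdot,(V,W))-f(\cdot,(V,0))$ has $C^1$ norm at most $C\|V\|\|W\|$. Together with (C.1), this gives $\sum_k\|\mathsf L_k\|\le C\sqrt A$ and $\sum_k\|\mathsf N_k\|_{C^1}\le CA$. Hence $Z_k=H+\sum_{i<k}\mathsf L_iH+O(A)$, and
$$\widehat F_\Theta(H)=\mathrm{Read}\Big[\sum_k\big(\mathsf L_kH+\mathsf N_k(H)\big)+\sum_{i<k}\mathsf L_k\mathsf L_iH\Big]+O(A^{3/2}).$$
By Step I, both sums are orthogonal to $y$. Therefore $\widehat R(\Theta)\ge\frac19-CA^{3/2}$.

Choose $A_0\in(0,1]$ with $C\sqrt{A_0}\le\lambda/2$ and $CA_0^{3/2}\le1/90$. Then $\widehat Q\ge\frac19+\lambda A_0/2$ on $\{A=A_0\}$, and $\widehat R\ge\frac1{10}$ on $\{A\le A_0\}$.

Since $\nu$ has bounded support, there is a deterministic $\tau_1$ with $A(e^{-\lambda\tau_1}\Theta^{(0)})\le A_0/4$. By (E.4), with probability tending to one, the risk is at least $1/10$ on $[0,\tau_1]$, and at time $\tau_1$ we have $A<A_0$ and $\widehat Q<\frac19+\lambda A_0/2$. Since $\widehat Q$ is nonincreasing, the flow never reaches $\{A=A_0\}$ afterwards. $\square$

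## F Proofs of auxiliary results

### F.1 Proof of Lemma C.1

Let $p=2$ for the Huberized ReLU and $p=1$ otherwise. Convolving $\phi$ with a Gaussian of standard deviation $\epsilon^5$ changes it by at most $\sqrt n\,\epsilon^4$. By Fourier inversion, the convolution equals
$$\int\cos(v^\top X+\vartheta(v))\,\gamma(v)\,dv,\qquad |\vartheta|\le\pi,\quad 0\le\gamma(v)\le\|\phi\|_{L^1}e^{-\epsilon^{10}\|v\|^2/2}.$$
Here $\|\phi\|_{L^1}\le\Pi$ and $\int\gamma\le\Pi$. Discarding the frequencies $\|v\|>\epsilon^{-6}$ costs at most $\epsilon^4$.

For $\|X\|\le1/\epsilon$, the remaining arguments of the cosine lie in $[-2\epsilon^{-7},2\epsilon^{-7}]$. On this interval, the cosine agrees with a smooth function $\varphi$ supported in $[-3\epsilon^{-7},3\epsilon^{-7}]$ whose first three derivatives are bounded by an absolute constant. Taylor's formula gives
$$\varphi(s)=\frac1{p!}\int\varphi^{(p+1)}(b)\,(s-b)_+^p\,db .$$
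By homogeneity, $\phi$ is therefore within $C\epsilon^4$ of $\int(\omega^\top\bar X)_+^p\,\mathfrak m(d\omega)$, where $\mathfrak m$ is a signed measure on the unit ball of $\mathbb R^{n+1}$ with total variation at most $\Pi$.

Move each $\omega$ to the nearest point of a fixed grid in that ball. A grid with $J\in[1/\epsilon,\Pi]$ points makes the added error at most $\epsilon^4$. Let the $\omega_k$ be the grid points divided by $J^2$. Using homogeneity again, we obtain an approximation $\sum_k\tilde b_k(\omega_k^\top\bar X)_+^p$ with $\sum_k|\tilde b_k|\le\Pi$.

For the Huberized ReLU, $|\omega_k^\top\bar X|\le1$, and $s_+^2=2\sigma(s)$ on this range. Otherwise, $|s_+-\sigma(\Gamma s)/\Gamma|\le C_\sigma/\Gamma$, so a sufficiently large $\Gamma\le\Pi$ adds an error of at most $\epsilon^4$. The total error is at most $C\epsilon^4\le\epsilon^3$. $\square$

### F.2 Proof of Lemma C.2

The centered part of (3.1) contributes nothing to $\bar g$.

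*Scanning.* Consider a state $Z=H+s(e_c-e_o)\mathbf 1^\top$. Every column has inner product one with $e_+$, and a common shift of the keys does not change a softmax. Head $i$ therefore has attention weights $\pi_i$ for every query. Also $v_i(\dot\omega)^\top Z=v_i(\dot\omega)^\top H$. Since $\chi=1$ on the support of $\omega$, (3.2) gives
$$\bar g(Z,t)=(\dot\omega(t)^\top\bar X)(e_c-e_o)\mathbf 1^\top .$$
This proves the formula for $T^0$, and $T^0(1/3)=H$.

*Growth.* Each entry of the $e_c$ row follows the differential equation in (3.3), and the other rows are fixed. The zero entries stay zero because $\sigma(0)=0$. For $a\ge2C_\sigma$ and $c\ge1$, we have $a(c-\frac12)\le\sigma(ac)\le ac$. The first entry therefore increases, and
$$\tfrac12e^{qa^2/8}\le c(2/3)\le e^{qa^2/8}.$$
For large $S$, continuity in $a$ provides a value with $c(2/3)=S$. The left inequality gives $qa^2/4\le2\log(2S)$.

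*Amplification.* Let $c_j$ and $o_j$ be the $e_c$ and $e_o$ coordinates of token $j$, and define
$$\bar c(z)=\frac{\sum_jc_je^{zc_j}}{\sum_je^{zc_j}}.$$
Only the label row of $\bar g$ is nonzero, and its $i$-th entry is
$$4\chi(t)\Big[\bar c\big(2U_i+\tfrac{\log N}So_i\big)-\bar c\big(-2U_i+\tfrac{\log N}So_i\big)\Big].$$
The value $\bar c(z)$ is a weighted mean of the $c_j$. Its derivative is the corresponding variance, which lies in $[0,s^2/4]$. This proves (ii).

The bracket vanishes when $U_i=0$. At $Y^0$, we have $c=(S,0,\dots,0)$ and $o_{N+1}=1$, so for the last token the bracket equals
$$\frac S{1+e^{-2Su}}-\frac S{1+e^{2Su}}=S\tanh(Su).$$
In the first two stages, the label row of $\bar g$ vanishes identically. This proves (iii). $\square$

### F.3 Proof of Lemma C.3

We use Hoeffding's inequality across the independent layers. For at most $L$ independent variables bounded by $b$ in absolute value, their sum divided by $L$ deviates from its mean by more than $2bL^{-1/4}$ with probability at most $2e^{-2\sqrt L}$.

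For (i), apply this to every entry of $\xi_\ell$ and $D\xi_\ell$, for every $k$ and at every point of an $L^{-1/4}$-net of $\mathcal B$. The Lipschitz bounds extend the estimate to all of $\mathcal B$.

For (ii), the mean of $|\mathcal I_k|/(ML)$ is at least $q\Gamma^{-2}\big(\frac1{18J}-\frac2L\big)\ge1/\Pi$, which is more than twice the allowed deviation.

For (iii), the mean of $A(\Theta^{(0)})$ is a Riemann sum within $\Pi/L$ of
$$\int_0^1\!\!\int\tfrac12\|\beta\|^2\rho_0(d\beta|t)\,dt\le\frac{qa^2}4+C\le\log S^2+C.$$
The scanning weights $W_1$ contribute only a constant, because they have norm $\Gamma$ with probability $\Gamma^{-2}$. The allowed deviation is at most one, and $\log S^2=\log\log(1/\epsilon)+\log K$.

There are at most $L^C$ events in total. Their union has probability at most $2L^Ce^{-2\sqrt L}\le e^{-\sqrt L}$. $\square$

### F.4 Proof of Lemma C.4

Let $\bar B=2Be^{(1+\bar A)/2}$. By enlarging $C$, we may assume that $m$ is large and that $\bar B\le m$. Let $\mathcal U$ consist of all maps
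$$\frac{f(\cdot,\theta)}{1+\|\theta\|^2}\qquad\text{and}\qquad\frac{h(\cdot,w)}{1+\|w\|^2}.$$
By (C.1), every $\varphi\in\mathrm{conv}(\mathcal U)$ satisfies
$$|\varphi(Z)|\le\tfrac12|Z|,\qquad \mathrm{Lip}\big(\varphi;\{|Z|\le s\}\big)\le Cs^2\quad(s\ge1). \tag{F.1}$$

**Step I: Cover a single sublayer.** We use the supremum norm on $\{|Z|\le\bar B\}$. Attention units with $\|\theta\|\ge m^2$ are within $1/m$ of zero. By Assumption 2, feed-forward units with $\|w\|\ge m^2$ are within $C/m^2$ of a ReLU unit with parameters in the unit ball. These ReLU units, and all remaining units, are $m^C$-Lipschitz images of finite-dimensional balls of radius at most $m^2$. Hence $\mathcal U$ has a $C/m$-cover of size $m^C$.

Given a convex combination of units, draw $m^3$ units independently according to its weights. At a fixed $Z$, each entry of their average deviates from its mean by more than $\bar B/m$ with probability at most $2e^{-2m}$. A union bound over a $1/m$-net of the ball, together with (F.1), shows that some draw is uniformly within $C\bar B^2/m$.

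Thus $\mathrm{conv}(\mathcal U)$ has a $C\bar B^2/m$-cover $\mathcal C$ with $\log|\mathcal C|\le Cm^3\log m$.

**Step II: Bound the total amplification.** The $2L$ sublayers of any network have the form
$$Z_{k+1}=Z_k+\gamma_k\varphi_k(Z_k),\qquad\varphi_k\in\mathrm{conv}(\mathcal U).$$
The mass is $\gamma_k=(2ML)^{-1}\sum_j(1+\|\theta_{\ell j}\|^2)$ for attention, and the same with $w$ for feed-forward sublayers. The total mass is $1+A(\Theta)\le1+\bar A$.

Put $s_k=\sum_{i<k}\gamma_i$. By (F.1), $|Z_k|\le B_k:=Be^{s_k/2}$. Comparing a left Riemann sum with its integral gives
$$\sum_k\gamma_kB_k^2\le B^2\int_0^{1+\bar A}e^s\,ds\le Ce^{\bar A}. \tag{F.2}$$

**Step III: Compress the depth.** Mark each sublayer for which $(s_k,s_{k+1}]$ contains one of the points $i(1+\bar A)/m$, $1\le i<m$. The marked sublayers and the runs between them form at most $2m$ consecutive groups. Each group is a single sublayer or has mass at most $(1+\bar A)/m$.

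For a group with first index $k$ and mass $\gamma$, write $\sum_i\gamma_i\varphi_i=\gamma\varphi$ with $\varphi\in\mathrm{conv}(\mathcal U)$. By (F.1), the output of the group is $Z_k+\gamma\varphi(Z_k)$ up to an error $C\bar B^3\gamma^2$. There is no error for a single sublayer.

Round $\gamma$ down to a multiple $\tilde\gamma$ of $m^{-2}$, and replace $\varphi$ by a nearest $\tilde\varphi\in\mathcal C$. This changes the field by at most $C\bar B^2\gamma/m+\bar B/m^2$. Summed over the groups, all these errors are at most $C\bar B^3(1+\bar A)^2/m$.

Now run the rounded steps $\tilde Z\mapsto\tilde Z+\tilde\gamma\tilde\varphi(\tilde Z)$ from $H$. As long as $|\tilde Z-Z_k|\le1$ at the start of a group, both points lie in the ball of radius $2B_k\le\bar B$. On this ball, $\gamma\varphi$ has Lipschitz constant at most $C\sum_i\gamma_iB_i^2$, with the sum taken over the group.

By (F.2) and the discrete Grönwall inequality, the accumulated error is at most $\exp(Ce^{\bar A})/m$. This is at most one, which closes the induction.

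Finally, the number of rounded networks is at most $(m^3|\mathcal C|+1)^{2m}\le\exp(Cm^4\log m)$. Their read-outs form the required cover. $\square$
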